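\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Exact tests to compare diagonal effects]{Exact tests to compare the diagonal effects of contingency tables with different margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the model in which $H$ square tables with $I$ categories are quasi-independent with the same diagonal effects, while each table keeps its own row and column effects. We give an explicit Markov basis for this model, and for every other way of setting diagonal effects equal to one another. For the first model we determine the Markov degree for all $I\ge3$ and $H\ge2$, and we show that the Markov complexity is $2I-1$ for $I\le10$ and $2\lfloor(3I-11)/2\rfloor$ for $I\ge11$. Under quasi-symmetry, the corresponding Markov bases are arbitrarily complicated already for two tables.
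\end{abstract}

\maketitle

\section{Introduction}

Square contingency tables arise whenever the same categories are used twice, as in studies of rater agreement and social mobility. Quasi-independence describes such a table by row effects, column effects and one parameter for each diagonal cell. The diagonal parameters carry all the association: they measure agreement beyond chance, or the inheritance of an occupation. When the counts are small, hypotheses on them can be tested with the algorithm of Diaconis and Sturmfels \cite{DS}, provided that a Markov basis is known.

Bocci and Rapallo \cite{BR} compare $H$ tables of size $I\times I$ by testing a model $M_0$, where the tables share their row, column and diagonal effects, inside a model $M_1$, where they share none. Under $M_0$ the expected tables are proportional, so this test also reacts to a mere change in the margins. But men and women may have different occupational distributions and the same pattern of mobility, and comparative studies usually leave the margins free, see \cite{EG}. We therefore ask: \emph{which moves are needed to test that the tables share only their diagonal effects, and how large must they be?} We denote this intermediate model by $M_*$.

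For a single table, Markov bases are known with free diagonal effects \cite{AT}, with one common effect \cite{HTY}, and with effects equal within groups \cite{OT}. Their degree is at most $4$. Hara, Takemura and Yoshida \cite{HTY} left the extension to higher-dimensional tables open. For several tables, the finiteness theorem of Ho\c{s}ten and Sullivant \cite{HS}, which extends \cite{SS}, shows that the number of tables changed by one move can be bounded in terms of $I$. The best such bound is the Markov complexity. To our knowledge, neither its value nor a Markov basis was known for $M_*$. If the tables share a parameter for every cell, Markov bases are arbitrarily complicated \cite{DO}.

In this paper we allow any partition of the $IH$ diagonal cells into $K$ classes, with one parameter for each class. We construct a Markov basis of degree at most $6K$, whatever $I$ and $H$ are. For $M_*$ we then compute the Markov complexity and the Markov degree exactly. The complexity is
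\[
\max\bigl\{\,2I-1,\ 2\lfloor(3I-11)/2\rfloor\,\bigr\},
\]
so the pattern $5,7,9,\dots$ of the small cases breaks at $I=11$. For two tables, degree $6$ suffices for every $I$. We also show that the same comparison under quasi-symmetry inherits the universality of \cite{DO}.

The proofs use three existing ideas. We connect a projection of each fiber and then lift the moves, as Rauh and Sullivant do in \cite{RS}. The projection leads to graphs with degree constraints $\{0,2,3\}$ and $\{0,1,3\}$, and the shapes in Lemma~\ref{shape} are among the basic factors studied for these constraints by Shao and \v{Z}ivn\'y \cite{SZ}. Our parity arguments are modelled on those for primitive walks in toric ideals of graphs, see \cite{RTT}.

Two problems are left for future work: to extract a minimal basis, and to bound the mixing time of the resulting chain.

Sect.~\ref{one} describes how the diagonal of one table can vary when its margins are fixed. The models and their Markov bases are in Sect.~\ref{several}, the complexity and the degree are computed in Sect.~\ref{size}, and Sect.~\ref{ex} contains examples.

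\section{Quasi-independence and the diagonal of a table}\label{one}

A \emph{fiber} of a log-linear model is the set of nonnegative integer tables with a given sufficient statistic. A \emph{move} is an integer table $m=m^+-m^-$ with sufficient statistic zero, and its \emph{degree} is $\|m\|_1/2$. A \emph{Markov basis} is a finite set of moves, used with both signs, that connects every fiber.

Throughout, $I\ge3$. We write $e_i$ for unit vectors, $E_{ij}$ for unit tables, and $|v|=\sum_i v_i$ for the signed sum of a vector. The word ``between'' is meant coordinatewise for vectors.

The sufficient statistic of quasi-independence consists of the margins and the diagonal. We recall its Markov basis from \cite{AT}, see also \cite[Lemma 1]{HTY}.

\begin{proposition}\label{qi}
The $I\times I$ tables with given margins and diagonal are connected by the moves
\[
E_{ij}+E_{kl}-E_{il}-E_{kj},\qquad E_{ij}+E_{jk}+E_{ki}-E_{ji}-E_{kj}-E_{ik},
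\]
where different letters denote different indices.
\end{proposition}

Now fix only the row sums $r$ and the column sums $c$. The \emph{profile} of a table $x$ is the vector $y$ with $y_i=r_i-x_{ii}$. The off-diagonal part of $x$ has row sums $y$ and column sums $\bar y=y+c-r$. Let $Y$ be the set of profiles, and put
\[
\sigma_k(y)=|y|-y_k-\bar y_k,\qquad \phi_k(v)=|v|-2v_k .
\]
Thus $\sigma_k(y)$ is the total off-diagonal count outside row $k$ and column $k$, and
\[
\sigma_k(y+v)=\sigma_k(y)+\phi_k(v).
\]

\begin{lemma}\label{hall}
An integer vector $y$ belongs to $Y$ if and only if it satisfies the bounds $0\le y\le r$, $\bar y\ge0$, and $\sigma_k(y)\ge0$ for all $k$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, take $y_i$ copies of row $i$ and $\bar y_j$ copies of column $j$, and join them when $i\ne j$. A set of row copies with two different labels is adjacent to all column copies. A set with the single label $k$ has at most $y_k$ elements and $|y|-\bar y_k\ge y_k$ neighbours. Hall's theorem gives a perfect matching, which is the required off-diagonal part.
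\end{proof}

Note that every $y$ satisfying the bounds has
\begin{equation}\label{two}
\sigma_k(y)+\sigma_l(y)=\sum_{i\ne k,l}(y_i+\bar y_i)\ge0\qquad(k\ne l).
\end{equation}

\begin{definition}
The \emph{elementary moves} are the following tables, with $i,j,k$ distinct, and their negatives. They preserve the margins.
\[
\begin{array}{lllc}
\text{name}&\text{table}&\text{change of profile}&\text{degree}\\ \hline
\text{single}&E_{ji}+E_{ik}-E_{ii}-E_{jk}&e_i&2\\
\text{double}&E_{ij}+E_{ji}-E_{ii}-E_{jj}&e_i+e_j&2\\
\text{triple}&E_{ij}+E_{jk}+E_{ki}-E_{ii}-E_{jj}-E_{kk}&e_i+e_j+e_k&3\\
\text{shift}&E_{ik}+E_{ki}+E_{jj}-E_{jk}-E_{kj}-E_{ii}&e_i-e_j&3
\end{array}
\]
The change of profile is called a \emph{piece} and carries the same name. The signed unit vectors in a piece are its \emph{ends}. A set of ends of a piece is \emph{admissible} if it is empty, or contains all the ends, or consists of
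\begin{itemize}
\item two ends of a positive triple, or
\item one end of a negative triple, or
\item the positive end of a shift.
\end{itemize}
A \emph{selection} from a family of pieces is a choice of an admissible set in each piece. Its \emph{value} is the sum of the chosen ends.
\end{definition}

The complement of an admissible set of a piece $p$ becomes, after a change of sign, an admissible set of $-p$.

Every $v\in\mathbb N^I$ has a \emph{standard decomposition} into positive pieces. There is at most one $l$ with $\phi_l(v)<0$. If there is one, take $v_i$ doubles $e_i+e_l$ for each $i\ne l$, and $-\phi_l(v)$ singles $e_l$. Otherwise, list the indices in increasing order, with $i$ repeated $v_i$ times, and group the places of the list that are congruent modulo $\lfloor|v|/2\rfloor$. Since $v_i\le\lfloor|v|/2\rfloor$, no group repeats an index, and we obtain doubles and at most one triple.

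The value $w$ of any selection from this decomposition satisfies
\begin{equation}\label{std}
\phi_l(w)\ge\min\{0,\phi_l(v)\}\qquad\text{for all } l,
\end{equation}
because only the singles $e_l$ can contribute negatively to $\phi_l$.

The next lemma splits the difference of two profiles into pieces that can be used independently of each other.

\begin{lemma}\label{dec}
Let $y,z\in Y$. Then $z-y$ is a sum of pieces, without cancellation, such that:
\begin{enumerate}
\item[(i)] $y+w\in Y$ for the value $w$ of every selection;
\item[(ii)] there are tables $x,x'$ with profiles $y,z$ such that $x'-x$ is a sum of elementary moves, one realizing each piece;
\item[(iii)] if $z\ge y$ or $z\le y$, the decomposition is the standard one, up to sign.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinatewise minimum $b$ of $y$ and $z$ satisfies the bounds. If $b\in Y$, put $g=0$ and $u=u'=0$. Otherwise $\sigma_k(b)=-g<0$ for some $k$. Then $\phi_k(y-b)\ge g$, so there is an integer vector $u$ with $0\le u\le y-b$, $u_k=0$ and $|u|=g$. Choose $u'\le z-b$ in the same way. We have $\sigma_k(b+u)=\sigma_k(b+u')=0$. By Eq.~\eqref{two}, in both cases $b+u$ and $b+u'$ belong to $Y$.

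Put $v=y-b-u$ and $v'=z-b-u'$. Write $u'-u$ as a sum of $g$ shifts, and use the standard decompositions of $v$ and $v'$ in
\[
z-y=(u'-u)-v+v'.
\]
There is no cancellation, since $y-b$ and $z-b$ have disjoint supports, and (iii) is clear.

A vector $y+w$ as in (i) lies between $y$ and $z$, so it satisfies the bounds. It has the form $b+u''+w_1+w_2$. Here $w_1,w_2$ are values of selections from $v,v'$, and each shift $e_i-e_j$ contributes $e_j$, $e_i$ or $e_i+e_j$ to $u''$. This description is symmetric in $y$ and $z$, so to check $\sigma_l\ge0$ we may assume $z_l=b_l$. Then $\phi_l(w_2)\ge0$. Moreover $i\neq l$ in each shift, so $\phi_l(u'')\ge\phi_l(u)$. By Eq.~\eqref{std},
\[
\sigma_l(y+w)\ge\sigma_l(b+u)+\min\{0,\phi_l(v)\}=\min\{\sigma_l(b+u),\sigma_l(y)\}\ge0 .
\]

For (ii), take a table $f$ with profile $b+u$. If $g>0$, all its off-diagonal counts lie in row $k$ or column $k$. Hence $f_{jk}=b_j+u_j\ge u_j$ and $f_{kj}=\bar b_j+u_j\ge u_j$ for $j\ne k$. Also $f_{ii}\ge u'_i$ for all $i$. So the $g$ shifts, with third index $k$, can be added to $f$, giving a table $f'$ with profile $b+u'$.

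Next, suppose that a table has profile $t$, and that $t+p\in Y$ for a positive piece $p$. Then an elementary move realizing $p$ can be added to it. Indeed, the diagonal counts it needs are positive because $t+p\le r$. If $p=e_i$, then also $\sigma_i(t)\ge1$, which provides a positive off-diagonal cell outside row $i$ and column $i$. By (i), we can thus add the pieces of $v$ to $f$, and those of $v'$ to $f'$, one at a time. This gives $x$ and $x'$.
\end{proof}

\section{Comparison of several tables with different margins}\label{several}

As in \cite{BR}, we regard the $H$ tables as the layers of a three-way table.

\begin{definition}
Let $\pi$ assign a \emph{class} $\pi(i,h)\in\{1,\dots,K\}$ to the $i$-th diagonal cell of layer $h$. The model $M_\pi$ is
\[
\log p_{i,j,h}=\mu_h+\alpha_{i,h}+\beta_{j,h}+\gamma_{\pi(i,h)}\,\delta_{i,j}.
\]
The model $M_*$ is the case $\pi(i,h)=i$.
\end{definition}

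The sufficient statistic consists of the margins of each layer and the total diagonal count of each class. We have $M_0\subset M_*\subset M_1$, and $M_*$ has codimension $I(H-1)$ in $M_1$.

From now on each piece is placed in a layer, and an end $\pm e_i$ in layer $h$ has class $\pi(i,h)$. A set of ends is \emph{balanced} if it has equally many positive and negative ends in each class. A \emph{diagram} is a family of pieces together with a matching of all their ends, in which matched ends have the same class and opposite signs. We view it as a multigraph on the pieces and call its edges \emph{links}. Three shapes will be needed:
\begin{itemize}
\item a \emph{cycle} of doubles and shifts, possibly of length $1$ or $2$;
\item a \emph{path} between two singles, whose inner vertices, if any, are doubles;
\item a \emph{theta}, that is, a positive and a negative triple joined by three internally disjoint paths whose inner vertices, if any, are doubles.
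\end{itemize}
Let $\mathcal M_\pi$ consist of two types of moves:
\begin{itemize}
\item[type 1:] a move of Proposition~\ref{qi} in one layer;
\item[type 2:] take a cycle or a path with at most two links in each class, or a theta with at most three. Replace each piece by an elementary move realizing it in its layer, and add up these moves.
\end{itemize}

\begin{theorem}\label{basis}
For all $I\ge3$, $H$ and $\pi$, the set $\mathcal M_\pi$ is a Markov basis for $M_\pi$. Its moves have degree at most $6K$ and change at most $3K$ layers.
\end{theorem}

Call a nonempty balanced family of pieces \emph{irreducible} if its only balanced selections are the empty one and the full one. This property is preserved when all signs are changed.

We divide each of the three shapes into \emph{strands}, which are sequences of links separated by doubles. A path is one strand. A theta has three strands, read from the positive triple to the negative one. A cycle is cut at its shifts, or at one double if it has no shift. The links of a strand have positions $0,1,2,\dots$, and the doubles between them alternate in sign. In particular, each strand of a theta has an odd number of links.

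\begin{lemma}\label{shape}
Every diagram of an irreducible family is a cycle, a path or a theta. For two links of the same class:
\begin{enumerate}
\item[(a)] if they lie on the same strand, their positions have different parity;
\item[(b)] if they lie on different strands, the diagram is a theta and their positions have the same parity.
\end{enumerate}
Hence a class has either exactly two links, both on one strand, or at most one link on each strand.
\end{lemma}

\begin{proof}
Call doubles, shifts and positive triples \emph{passing}: any two of their ends are admissible. Call singles and negative triples \emph{stopping}: any one of their ends is admissible. A cycle of passing pieces gives a balanced selection. So does a path joining two different stopping pieces through passing ones. By irreducibility, such a cycle or path must be the whole diagram.

Suppose that neither exists. Then no link joins two stopping pieces, and the passing pieces induce a nonempty forest. A tree of this forest containing $t$ triples is left by $t+2$ links, and they all reach the same stopping piece. This piece is a negative triple, and $t\le1$. If $t=0$, its third link leads to another tree, whose other outgoing links reach a different stopping piece, a contradiction. So $t=1$. The tree and the negative triple form a component with two branch vertices joined by three paths, and this component is the whole diagram.

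It remains to exclude shifts from the last two shapes. Start from the positive end of a shift, and walk away from it until a stopping piece is reached. This gives a balanced selection that omits the negative end of the shift, a contradiction.

For (a), the doubles between two such links at even distance would form a balanced proper subfamily.

For (b), consider first a theta, and suppose that the parities differ. Select two ends of the positive triple and the doubles leading from them to the two links. The two unmatched ends have the same class and opposite signs, so this proper selection is balanced.

Now consider a cycle. Deleting the two links leaves two arcs, each containing a shift. If the loose ends of one arc have opposite signs, that arc is balanced. Otherwise, one arc has two positive loose ends and the other has two negative ones. In each arc, select the positive end of a shift and all pieces beyond that end. This selection is balanced and proper, again a contradiction.
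\end{proof}

The \emph{weight} of a family is the sum of the degrees of its elementary moves. It bounds the degree of the resulting move. For a diagram with $L$ links we have
\begin{equation}\label{count}
\begin{array}{l|ccc}
&\text{cycle with $g$ shifts}&\text{path}&\text{theta ($L$ odd)}\\ \hline
\text{pieces}&L&L+1&L-1\\
\text{weight}&2L+g&2L+2&2L
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{basis}]
Fix a fiber, and let $Y_h$ be the set of profiles for the margins of layer $h$. The profiles of the tables in the fiber are exactly the arrays $y=(y^1,\dots,y^H)\in\prod_hY_h$ with prescribed sums over the classes. Tables with the same profile are connected by moves of type 1.

Call two distinct profiles of the fiber \emph{adjacent} if no third one lies between them. By induction on the $1$-norm of the difference, any two profiles are joined by a chain of adjacent ones. So let $y,z$ be adjacent, and apply Lemma~\ref{dec} in every layer. The resulting family is balanced. It is irreducible, since by (i) any other balanced selection would give a third profile between $y$ and $z$. By Lemma~\ref{shape} and (ii), a move of type 2 joins a table with profile $y$ to a table with profile $z$.

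The bounds follow from Eq.~\eqref{count}, with $L\le2K$ for cycles and paths and $L\le3K$ for thetas.
\end{proof}

The basis need not be listed in order to run the test. One can draw a move at random from its description, give it a random sign, and apply the Metropolis rule for the distribution proportional to $1/\prod x_{i,j,h}!$ on the fiber.

The analogue of $M_*$ under quasi-symmetry is
\begin{equation}\label{qs}
\log p_{i,j,h}=\mu_h+\alpha_{i,h}+\beta_{j,h}+\gamma_{i,j},\qquad\gamma_{i,j}=\gamma_{j,i}.
\end{equation}
It behaves very differently.

\begin{proposition}
For every $v\in\mathbb N^d$ there is an $I$ such that, for all $H\ge2$, every Markov basis of the model \eqref{qs} contains a move whose restriction to some $d$ cells is $v$.
\end{proposition}

\begin{proof}
By \cite{DO}, there are $R,C$ such that every Markov basis for $R\times C\times3$ tables with fixed two-way margins contains such a move. Take $I=R+C$, and embed an $R\times C\times3$ table $w$ by
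\[
x_{i,R+j,1}=w_{i,j,1},\qquad x_{R+j,i,1}=w_{i,j,2},\qquad x_{i,R+j,2}=w_{i,j,3},
\]
with zeros elsewhere. The sufficient statistic of \eqref{qs} consists of the margins of the layers and the sums $\sum_h(x_{i,j,h}+x_{j,i,h})$. Its zero entries force all unused cells to vanish throughout the fiber, and the remaining entries are the two-way margins of $w$. So the moves of a Markov basis that are supported on the used cells form a Markov basis for the $R\times C\times3$ problem.
\end{proof}

\section{Markov complexity and Markov degree}\label{size}

We now consider $M_*$, whose classes are the $I$ categories. Let $\operatorname{mc}(I)$ be the least number such that, for every $H$, some Markov basis has no move changing more layers than that. Let $\operatorname{md}(I,H)$ be the least possible maximum degree of a Markov basis.

\begin{theorem}\label{main}
Let $I\ge3$, $H\ge2$ and $n=\min\{H,I+1\}$. Then
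\begin{align*}
\operatorname{mc}(I)&=\max\bigl\{\,2I-1,\ 2\lfloor(3I-11)/2\rfloor\,\bigr\},\\
\operatorname{md}(I,H)&=\max\bigl\{\,3\min\{H,I-1\},\ 4n-6,\ 4\lfloor3n/2\rfloor-26\,\bigr\},
\end{align*}
with the single exception $\operatorname{md}(3,3)=8$.
\end{theorem}

The proof of Theorem~\ref{basis} uses only those moves of type 2 that come from adjacent profiles. In the next three lemmas we fix adjacent profiles $y,z$, their irreducible family, and a diagram of it.

\begin{lemma}\label{layer}
The pieces in a layer that changes are one of the following:
\begin{itemize}
\item one piece, or two singles;
\item copies of one double $\pm(e_i+e_j)$ and at most one further piece, which has the same sign and is a single at $i$ or $j$, or a triple containing $i$ and $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v=y^h-z^h$. The claim is clear if $\|v\|_1\le2$, so assume $\|v\|_1\ge3$.

Take an end $s$ in layer $h$. Follow its link, and continue through passing pieces outside layer $h$, always by a new link. No piece outside layer $h$ is met twice, since a cycle of such pieces would be a proper balanced selection. So we reach either a stopping piece outside layer $h$, or another end $s'$ in layer $h$. The ends met outside layer $h$ form a selection with value $-s$ or $-s-s'$.

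If $\sigma_k(y^h+s)\ge1$ for all $k$, then Lemma~\ref{hall} gives $y^h+s\in Y_h$ in the first case and $y^h+s+s'\in Y_h$ in the second. We would obtain a third profile between $y$ and $z$. Hence
\begin{equation}\label{block}
\text{for every end $s$ in layer $h$ there is $k$ with }\sigma_k(y^h+s)\le0 .
\end{equation}

To determine $v$ up to sign we may exchange $y$ and $z$, so assume $|v|\ge0$. Note that $\sigma_k(y^h)\ge\phi_k(v)$ for all $k$. If $v_j<0$, then $\sigma_j(y^h)\ge2$, and $s=e_j$ violates \eqref{block}. So $v\ge0$. Let $v_i$ be a largest entry, and apply \eqref{block} to $s=-e_i$. We get $j\ne i$ with
\[
1\ge\sigma_j(y^h)\ge\phi_j(v)=(v_i-v_j)+\sum_{k\ne i,j}v_k .
\]
Thus $v$ is a multiple of $e_i+e_j$ plus at most one unit vector. The claim follows from Lemma~\ref{dec}(iii).
\end{proof}

A \emph{fold} is the part of a strand between two links of the same category. A category is \emph{lone} if it has exactly one link.

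\begin{lemma}\label{fold}
\begin{enumerate}
\item[(i)] Every fold contains a fold with at least three doubles, whose inner links have lone categories. Each of these doubles is the only piece in its layer.
\item[(ii)] If a triple shares its layer with a double, one of its links bounds a fold.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a shortest fold inside the given one. Its number of doubles is odd by Lemma~\ref{shape}(a), and is not $1$ because a double has two different categories. Its two outer ends have the same sign and category, so it can be reinserted in the reverse direction. This gives another diagram of the same family, in which exactly the inner links have changed parity. By Lemma~\ref{shape}, applied to both diagrams, an inner link can share its category only with another inner link. By minimality it does not.

So each double of the fold has a lone category. By Lemma~\ref{layer}, it could share its layer only with a single of the same sign in the category bounding the fold. That category has only two ends of this sign, and they belong to the first and the last double.

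(ii) By symmetry, let the triple be positive. Both categories of the double occur at position $0$ of some strand, and one link of the double has odd position. By Lemma~\ref{shape}(b), this link lies on the strand that begins with its category.
\end{proof}

\begin{lemma}\label{theta}
Suppose that the diagram is a theta with $L$ links in $q$ categories, and that some category has three links. Then $L\le3q-10$ and $q\le H-1$.
\end{lemma}

\begin{proof}
Let $a$ have three links. There is one on each strand, and their positions have the same parity. So the parts of the strands after $a$ can be permuted without changing any parity. If a category occurred both before and after $a$, two of its links could be put on the same strand or on different strands at will, against Lemma~\ref{shape}. Thus every other category lies entirely before $a$ or entirely after $a$.

Define the \emph{shortfall} of a category in use as $3$ minus its number of links. We show that the set $S$ of categories before $a$ has total shortfall at least $5$. By symmetry the same holds after $a$, and $L\le3q-10$ follows. Replacing $a$ by an earlier category if necessary, we may assume that all shortfalls in $S$ are positive.

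A fold before $a$ gives, by Lemma~\ref{fold}, two lone categories and one with two links, which is enough. So assume that there is none. Then each category of $S$ occurs at positions of one parity only.

The strands begin with three different categories, so at least two begin in $S$. One of these initial categories in $S$ is lone. Otherwise each of them, say $i$, reappears at a positive even position on another strand, which begins with some $\tau(i)\in S$. The doubles preceding that link add up to $e_i-e_{\tau(i)}$. A cycle of the map $\tau$ then gives a balanced proper subfamily, a contradiction.

The total shortfall is therefore at least $\#S+1$, and we may assume $\#S\le3$. If no link before $a$ has odd position, then $a$ has position $1$ on all strands, and $S$ consists of three lone categories. Otherwise, $S$ consists of two initial categories and one category with odd positions, and the third strand begins with $a$. Then $a$ has even positions, so the number of links before $a$ is even. The total shortfall is $9$ minus this number. It is odd and at least $4$, hence at least $5$.

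For the second claim, let $\Gamma$ be the simple graph on the $q$ categories whose edges are the supports of the doubles. It is connected, because every strand passes through $a$. Let $\varepsilon\le2$ be the number of triples that share a layer with a double. By Lemma~\ref{fold}, each of them gives a cycle of $\Gamma$ on its own side of $a$. Hence $\Gamma$ has at least $q-1+\varepsilon$ edges. By Lemma~\ref{layer}, each layer supplies at most one edge, and $2-\varepsilon$ layers contain only a triple. So $H\ge q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: upper bounds]
Moves of type 1 change one layer and have degree at most $3$. For the other moves we bound the number of pieces and the weight, using Eq.~\eqref{count}.

\emph{Case 1: a theta in which some category has three links.} By Lemma~\ref{theta}, $q\le n-1$ and $L\le3n-13$. The number of pieces is even and at most $3I-11$. The weight is at most $6n-26$ and is congruent to $2$ modulo $4$, so it is at most $4\lfloor3n/2\rfloor-26$.

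In the remaining cases every category has at most two links. By Lemma~\ref{layer}, a layer then has weight at most $4$, unless it holds a triple and a double, in which case its weight is $5$. Note that $4n-6=\min\{4H-6,4I-2\}$.

\emph{Case 2: any other theta.} Since $L$ is odd, $L\le2I-1$. So there are at most $2I-2$ pieces, and the weight is at most $4I-2$. If there are no doubles, the weight is $6\le3\min\{H,I-1\}$. Assume that there are doubles.

If a triple shares its layer with a double, Lemma~\ref{fold} gives three layers of weight $2$, and the weight is at most $4H-4$. Otherwise it is at most $4H-2$, with equality only if every layer without a triple holds two equal doubles. In that event the two triples agree modulo $2$, so they cancel, against irreducibility. Thus the weight is less than $4H-2$. Being congruent to $2$ modulo $4$, it is at most $4H-6$.

\emph{Case 3: a path or a cycle with a fold.} By Lemma~\ref{fold}, three layers have weight $2$, so the weight is at most $4H-6$. Two categories are lone, so $L\le2I-2$ and there are at most $2I-1$ pieces. A path has weight $2L+2\le4I-2$. In a cycle, different strands use disjoint sets of categories. A strand with $t$ categories has at most $2t-1$ links, by Lemma~\ref{fold}. Counting $2$ for each link and $1$ for the following shift, if any, it contributes at most $4t-1$ to the weight. If it has a fold, it contributes at most $4t-3$. So the weight is again at most $4I-2$.

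\emph{Case 4: a path or a cycle without folds.} All categories in use are lone, so $L\le I$ and there are at most $I+1\le2I-1$ pieces. Only two singles can share a layer.

A path therefore has weight at most $2\min\{H,I\}+2$. This is at most $3H$ if $H<I$, and at most $4n-6$ if $H\ge I$, except that it equals $8$ when $H=I=3$.

A cycle has $L\le H$. If $L<I$, its weight is at most $3\min\{H,I-1\}$. Let $L=I$, so that $n\ge I$. The number of doubles is even, because the pieces add up to zero. If it is positive, the weight is at most $3I-2$. This is at most $4n-6$, except that it equals $7$ when $H=I=3$.

There remains a cycle of $I$ shifts. We show that its move $m$ can be deleted from the basis. After relabelling, layer $h$ of $m^-$ and of $m^+$ is a permutation matrix on $\{h,h+1,k_h\}$, with the only fixed point $h$ and $h+1$ respectively. Here $1\le h\le I$, and $I+1$ stands for $1$. Put $k=k_I$, so that $2\le k\le I-1$. Form a table from layers $1,\dots,k-1$ of $m^-$, layers $k,\dots,I-1$ of $m^+$, and $E_{kk}+E_{1I}+E_{I1}$ as layer $I$. It lies in the fiber of $m^\pm$ and shares a nonzero layer with each of them. So $m$ can be replaced by two moves of smaller degree. These are in turn generated by basis elements of smaller degree, since only such elements act on fibers of smaller sample size.
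\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: lower bounds]
Take an irreducible family without shifts, placed so that each layer holds one triple, or copies of one single or double. Unused layers are zero. Realize equal pieces by equal elementary moves, let $m$ be their sum, and consider the fiber of $m^-$.

A layer with $t$ copies of a single or a double is confined to a $2\times2$ subtable. It can change only by $0,1,\dots,t$ copies of that elementary move. A layer with a triple is a $3\times3$ permutation matrix, and so has $3$, $1$ or $0$ fixed points. Hence every profile in the fiber comes from a balanced selection, and there are exactly two profiles. Every Markov basis must contain a move between them. This move changes all the layers in use, and its degree is the weight of the family.

We apply this to two families on $q\le I$ categories.

\emph{A path, for $q\ge3$.} Take $-(e_1+e_2)$, $e_1+e_3$, $e_2+e_3$, two copies of $(-1)^i(e_i+e_{i+1})$ for each $3\le i<q$, and two copies of $(-1)^qe_q$. In a balanced selection, categories $1$ and $2$ force the first three pieces to be used together or not at all. Categories $3,\dots,q$ then force the same choice on all other pieces. The family has $2q-1$ pieces, of which $q+1$ are distinct, and weight $4q-2$.

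\emph{A theta, for $q\ge7$.} Consider the two groups
\begin{align*}
G_1&:\quad e_1+e_2+e_4,\quad -(e_1+e_3),\quad -(e_2+e_3),\quad e_3+e_4,\quad e_3+e_4;\\
G_2&:\quad e_1+e_2+e_3,\quad -(e_1+e_4),\quad -(e_2+e_4),\quad -(e_3+e_4).
\end{align*}
A selection from $G_1$ or $G_2$ that is balanced in categories $1,2,3$ has value $te_4$ or $-te_4$ respectively, where $t\in\{0,2,3\}$ is the number of selected ends of the triple. It is empty if $t=0$ and full if $t=3$.

Take $G_1$ if $q$ is odd and $G_2$ if $q$ is even. Add three copies of $(-1)^{q-i}(e_i+e_{i+1})$ for each $4\le i\le q-4$. Finally add the image of $G_1$ under $e_i\mapsto-e_{q+1-i}$. A balanced selection uses $t$ copies of each middle double, and hence $t$ ends of the negative triple. This requires $t\in\{0,1,3\}$. So $t=0$ or $t=3$, and the family is irreducible. It has $q+1$ distinct pieces. For odd $q$ it has $3q-11$ pieces and weight $6q-20$. For even $q$ it has $3q-12$ pieces and weight $6q-22$.

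Taking $q=I$ and one layer for each piece gives the lower bound for $\operatorname{mc}(I)$. Taking $q=n-1$ and one layer for each distinct piece gives the degrees $4n-6$ and $4\lfloor3n/2\rfloor-26$. When $q$ is too small for a construction, the corresponding term of the theorem is dominated by an earlier term.

Next let $q=\min\{H,I-1\}$. For $1\le h\le q$, give layer $h$ row and column sums $e_h+e_{h'}+e_I$, where $h'=h+1$ for $h<q$ and $q'=1$. Let the diagonals add up to $e_1+\dots+e_q$. No layer fixes $I$, so each has at most one fixed point, and hence exactly one. Either every layer $h$ fixes $h$, or every layer $h$ fixes $h'$. The fiber consists of two tables, whose difference has degree $3q$.

Finally let $I=H=3$. Give layer $1$ row sums $(2,2,0)$ and column sums $(1,1,2)$. Give layers $2$ and $3$ row and column sums $(1,0,1)$ and $(0,1,1)$ respectively. Let the diagonals add up to $(1,1,1)$. Exactly one of layers $2$ and $3$ is diagonal, and this choice determines layer $1$, whose first two rows are $(1,1,0)$ and $(0,0,2)$ in one order or the other. The two tables of the fiber differ by a move of degree $4+2+2=8$.
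\end{proof}

\section{Examples}\label{ex}

\subsection{Two tables}

In the most common situation the basis is very simple.

\begin{proposition}
For $H=2$, a Markov basis for $M_*$ consists of the moves of type 1 and the moves $(m,-m')$, where $m$ and $m'$ are elementary moves realizing the same piece.
\end{proposition}

\begin{proof}
For adjacent profiles, the changes in the two layers are opposite vectors. If each has constant sign, their decompositions are opposite by Lemma~\ref{dec}(iii). Irreducibility then leaves one piece in each layer. Otherwise, by Lemma~\ref{layer}, each layer holds a shift or two singles, and Lemma~\ref{shape} allows only two shifts.
\end{proof}

Up to sign, this basis has
\[
2\binom I2\binom{I-2}2+6\binom I3+I(I-1)^2(I-2)^2+\binom I2\bigl(1+(I-2)^2\bigr)
\]
moves. This gives $210$ moves for $I=4$ and $940$ for $I=5$, the formats of the mobility and rater data in \cite{BR}.

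To see how $M_*$ differs from $M_0$, consider the tables
\[
\begin{pmatrix}40&10&10\\10&40&10\\10&10&40\end{pmatrix},\qquad
\begin{pmatrix}160&40&40\\10&40&10\\10&10&40\end{pmatrix}.
\]
They have the same odds ratios, and $M_*$ fits them exactly with $\gamma_i=\log4$. The likelihood ratio statistic for $M_*$ inside $M_1$ is zero, so the exact $p$-value is $1$. For $M_0$ inside $M_1$ the statistic is about $54.5$, with $7$ degrees of freedom.

\subsection{Many tables}

Theorem~\ref{main} gives the following values for small formats.
\[
\begin{array}{c|cccccc|c}
\operatorname{md}(I,H)&H=2&H=3&H=4&H=5&H=6&H\ge7&\operatorname{mc}(I)\\ \hline
I=3&6&8&10&10&10&10&5\\
I=4&6&9&10&14&14&14&7\\
I=5&6&9&12&14&18&18&9\\
I=6&6&9&12&15&18&22&11
\end{array}
\]
For $I=11$, the theta constructed above consists of two triples and twenty doubles. With one layer for each piece, it defines a fiber of sample size $46$. This fiber has four tables, two for each profile, according to the orientation of a $3$-cycle. It cannot be connected without changing all $22$ layers at once, one more than $2I-1$.

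\end{document}
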